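\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,mathtools,booktabs,algorithm,algpseudocode,hyperref}
\newcommand{\eqdef}{\coloneqq}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\sqn}[1]{\lVert #1\rVert^2}
\newcommand{\ev}[1]{\langle #1\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{\bf Bit Thresholds for Fixed Point Methods\\ with Compressed Iterates and Local Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
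\maketitle

\begin{abstract}
We determine how far the iterates of a fixed point method can be compressed. For every model class that is a product of many identical compact blocks, we give an exact rate--distortion formula for the number of bits that an iterate must carry. Above this threshold, a compressed fixed point iteration succeeds in a number of steps independent of the dimension. Below it, every method needs exponentially many steps. We then allow a device to perform $K$ steps of local training at full precision after receiving a compressed model. For models in a ball and for binary models, we locate the threshold within a constant number of bits per coordinate. Doubling $K$ saves half a bit for contractions and one bit for smooth strongly convex minimization, until the device can make constant progress on its own.
\end{abstract}

\section{Introduction}

A device that trains a large model often cannot receive or hold that model at full precision. Chraibi, Khaled, Kovalev, Richt\'arik, Salim and Tak\'a\v{c}~\cite{source} studied this situation for a map that shrinks squared distances to its fixed point by a factor $1-\rho$, with iterates compressed at relative variance $\omega$. Their guarantee for the basic method requires $\omega\lesssim\rho$ and leaves a squared error of order $\omega/\rho$. Their variance reduced method converges exactly. However, it stores uncompressed vectors and evaluates the map at an uncompressed point, which in the distributed version is broadcast to all devices. The motivating question therefore remains: if devices only ever receive compressed models, how many bits must these models have?

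We answer this question for arbitrary methods and arbitrary encodings. The obstruction is the following. Draw the fixed point from a distribution with mean $u$. The map can be made to behave as if $u$ were its fixed point, except close to $u$ and in directions that are exponentially hard to guess. To make progress, a method has to describe $u$ accurately. Since $u$ is an average of many models, this can cost far more than describing any one of them.

Our contributions are as follows.
\begin{itemize}
\item We prove a coding theorem with a strong converse for compressed iterates (Theorem~\ref{thm:one}). The threshold is the same whether the bits count memory or the message to a stateless device. It is also the same for general contractions and for gradient maps.
\item We show that training can need many more bits than the trained model. At condition number $\kappa$, the ratio is about $\kappa/16$ for very sparse models, and about $\frac12\log_2\kappa$ for binary weights.
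\item We find the exact error floor on the unit ball, and we show how much local training can lower it (Theorem~\ref{thm:two}). The lower bound allows the server to send any advice it has learned about the map, in place of a model.
\end{itemize}

\subsection{Related Work}

\textbf{Compressed Iterates}. Error floors for particular algorithms are derived in \cite{li,gdci,source}. Methods that reduce or remove the floor keep additional state, such as a full-precision centre~\cite{halp}, a momentum buffer that absorbs rounding errors~\cite{eco}, or a reference model on the device~\cite{ef21p,docofl}. The least variance of a single $b$-bit compression is studied in~\cite{safaryan}. These works do not give a limit that applies to all methods with compressed iterates. For sparse solutions, Axiotis and Sviridenko~\cite{as} relax the sparsity by a factor $O(\kappa)$, and Lin, Mirrokni and Woodruff~\cite{lmw} show that the exponent of $\kappa$ is optimal in polynomial time under a small-set expansion hypothesis. Our bounds count bits and are unconditional in the oracle model.

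\textbf{Memory and Communication}. Woodworth and Srebro~\cite{ws} formalized first-order methods with $M$ bits of memory and observed that $M$ must be large enough to write down the output. Later work proves polynomial memory--query tradeoffs for nonsmooth problems~\cite{marsden,menart}. We do not charge for the output, and our tradeoff is a jump from constantly many to exponentially many queries. The limits in \cite{tl,ka,lkh} concern the information sent about gradients or local functions. We leave that direction free.

\textbf{Techniques}. We use convex interpolation~\cite{thg}, the reduction of remote source coding to coding a conditional mean~\cite{wz}, and channel simulation by rejection sampling~\cite{harsha}. For local training we use the reduction of adaptive matrix--vector queries to block Krylov spaces, due to Chewi et al.~\cite{chewi}. Classical lower bounds for quadratics~\cite{nem} control a weighted norm of the residual polynomial. To withstand advice we have to control its geometric mean, which leads to a different hard spectrum.

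Section~\ref{sec:back} describes the model. Section~\ref{sec:one} treats one evaluation per compressed iterate, and Section~\ref{sec:two} treats local training. All proofs are in the appendix.

\section{Background}\label{sec:back}

\subsection{Distributed fixed point}

We seek the fixed point $x^\star$ of $\cT=\frac1n\sum_{i=1}^n\cT_i:\R^d\to\R^d$, knowing that $x^\star$ lies in a given \emph{model class} $\cX$. Fix $\rho\in(0,1)$ and put
\[
q\eqdef\sqrt{1-\rho},\qquad \kappa\eqdef\frac{1+q}{1-q},\qquad \theta\eqdef\frac{\rho}{1-\rho}=\frac{4\kappa}{(\kappa-1)^2}.
\]
We write $\log$ for the logarithm in base $2$. Each of the following assumptions implies the one before it.

\begin{assumption}\label{a:star}
For all $x$, $\sqn{\cT(x)-x^\star}\le(1-\rho)\sqn{x-x^\star}$.
\end{assumption}
\begin{assumption}\label{a:lip}
The map $\cT$ is $q$-Lipschitz.
\end{assumption}
\begin{assumption}\label{a:grad}
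We have $\cT(x)=x-\nabla F(x)$, where $F$ is $(1-q)$-strongly convex and $(1+q)$-smooth. A query at $x$ returns $F(x)$ as well as $\cT(x)$.
\end{assumption}

Assumption~\ref{a:star} is the noiseless form of the contraction assumption of~\cite{source}. After scaling, Assumption~\ref{a:grad} covers every objective with condition number $\kappa$.

\subsection{Compressed methods}

\begin{definition}
An \emph{$(M,K,N)$-method} uses a shared random seed $\xi$, independent of $\cT$, and runs for $N$ rounds. In each round:
\begin{enumerate}
\item The server chooses a word in $\{0,1\}^M$ as a function of $\xi$ and all earlier answers.
\item A device makes $K$ queries to $\cT$. Each query is a function of $\xi$, the round number, the word, and the answers obtained so far in this round.
\item The server receives all the answers exactly.
\end{enumerate}
The output $\hat x\in\R^d$ is a function of $\xi$ and all answers. The functions are arbitrary measurable maps.
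\end{definition}

With $K=1$, this includes every randomized algorithm with $M$ bits of memory in the sense of~\cite{ws}, the word being the memory state. An \emph{$M$-bit compressor} $\cC(\cdot,\xi)$ is a map that takes at most $2^M$ values for each $\xi$.

Our lower bounds also cover $n$ stateless devices that receive different words: take all $\cT_i=\cT$ and count each of their rounds as $n$ rounds. When $K=1$, our upper bounds hold for arbitrary $\cT_i$, because the server can broadcast one word and average the replies.

We let $d\to\infty$ while $\rho$, $K$ and the bit rate stay fixed.

\begin{definition}
A squared error $E=E(d)$ is \emph{out of reach} under a given assumption if there is $c>0$ such that the following holds for all large $d$. For every $(M,K,N)$-method with $N\le e^{cd}$, some map satisfying the assumption, with $x^\star\in\cX$, has $\bP(\sqn{\hat x-x^\star}\le E)\le e^{-cd}$.
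\end{definition}

\section{Results in the case $K=1$}\label{sec:one}

Let $S\subset\R^m$ be compact with diameter $\Delta$. Let $\cX=S^\ell$, so that a model consists of $\ell$ blocks and $d=m\ell$. We write $|\cdot|$ for the Euclidean norm of a block.

Call a pair of random variables $(X,U)$ \emph{admissible} if $X\in S$, $U$ takes finitely many values in $\R^m$, and $\E[X\mid U]=U$. Let
\[
R_U(D)\eqdef\inf\{I(U;V):\ \E|U-V|^2\le D\}
\]
be Shannon's rate--distortion function. For $0<\varepsilon<\Delta$, define
\begin{equation}\label{eq:bstar}
b^\star\eqdef\sup\big\{R_U(\theta\sigma^2):\ (X,U)\text{ admissible},\ \sigma^2=\E|X-U|^2>\varepsilon^2\big\},
\end{equation}
with $\sup\emptyset=0$. This number is finite because $\conv S$ is bounded. The optimal method has the form of the basic method of~\cite{source}, with compressors adapted to $S$.

\begin{algorithm}[H]
\caption{Fixed Point Method with Coded Iterates}\label{alg:one}
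\begin{algorithmic}
\State {\bf Initialization}: $y^0\in\cX$, $M$-bit compressors $\cC_k$, independent seeds $\xi^k$
\For{$k=0,\dots,N-1$}
\State $x^k=\cC_k(y^k,\xi^k)$, \quad $y^{k+1}=\cT(x^k)$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:one}
Let $\cX=S^\ell$, $K=1$ and $M=\lfloor b\ell\rfloor$.
\begin{enumerate}
\item[(i)] Let $b>b^\star$ and $0<\alpha<1-4^{-(b-b^\star)/m}$. There is $c>0$ such that, for all large $\ell$, some compressors $\cC_k$ have the following property. For every map satisfying Assumption~\ref{a:star} with $x^\star\in\cX$, Algorithm~\ref{alg:one} satisfies
\[
\bP\big(\sqn{y^N-x^\star}\le\varepsilon^2\ell\big)\ge1-e^{-c\ell}
\qquad\text{for}\quad N=\Big\lceil\frac{2}{\alpha\rho}\ln\frac\Delta\varepsilon\Big\rceil.
\]
\item[(ii)] If $0\le b<b^\star$, the squared error $\varepsilon^2\ell$ is out of reach, even under Assumption~\ref{a:grad}.
\end{enumerate}
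\end{theorem}

Algorithm~\ref{alg:one} carries only the word for $x^k$ from one step to the next, while part (ii) allows a server that remembers everything. Hence $b^\star$ is the threshold both for memory and for message length. One extra bit per coordinate permits any $\alpha<3/4$, which gives the convergence rate of the uncompressed iteration up to a constant.

\subsection{Examples}

The estimates below are proved in Appendix~\ref{app:ex}.

\subsubsection*{Finite alphabets}
If $S$ is finite, the solution takes $\log|S|$ bits per block. For every $\varepsilon$,
\begin{equation}\label{eq:finite}
b^\star\le\lceil1/\theta\rceil\log|S|.
\end{equation}

\subsubsection*{Sparse models}
Let $S$ be the standard basis of $\R^m$, so that each block has one nonzero entry. If $\theta<1/2$ and $\varepsilon^2<1/2$, there is $C=C(\theta,\varepsilon)$ with
\begin{equation}\label{eq:sparse}
\frac1{4\theta}\log m-C\ \le\ b^\star\ \le\ \Big(\frac1{4\theta}+2\Big)\log m+C.
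\end{equation}
As $m\to\infty$, an iterate therefore needs $\kappa/16+O(1)$ times as many bits as the solution, however it is encoded. In particular, \eqref{eq:finite} is tight up to a constant factor.

\subsubsection*{Binary weights}
For $S=\{-1,1\}$ and every $\varepsilon$,
\begin{equation}\label{eq:binary}
b^\star\le\log\big(2+2.4/\sqrt\theta\big).
\end{equation}
Corollary~\ref{cor} gives a lower bound that matches this up to an additive constant.

\section{The case $K>1$}\label{sec:two}

We now let the device continue from the decoded model at full precision. The hard maps of Theorem~\ref{thm:one} fail already for $K=2$, because one query reveals the point $u$ and the next can be made there. We need maps on which the device approaches $u$ slowly, even when it is advised by a server that knows $u$.

For the upper bound, the device applies a $K$-query \emph{local solver} $\cL$ satisfying
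\begin{equation}\label{eq:local}
\sqn{\cL(x)-x^\star}\le\frac{\sqn{x-x^\star}}{1+\vartheta}\qquad\text{for all }x.
\end{equation}
We consider the three cases below. The last column is the constant in our lower bound, with the convention $0^0=1$. ITEM is the accelerated method of Taylor and Drori~\cite{item}.

\begin{center}
\begin{tabular}{cccccc}
\toprule
Case & Assumption & Local steps & $\cL$ & $\vartheta$ & $\bar\vartheta$\\
\midrule
(a) & \ref{a:lip} & $K\ge1$ & $\cT^K$ & $q^{-2K}-1$ & $K\rho\,q^{-2K}(1-1/K)^{1-K}$\\
(b) & \ref{a:grad} & $K=1$ & $\cT$ & $\theta$ & $\theta$\\
(c) & \ref{a:grad} & $K\le\sqrt\kappa/4$ & ITEM & $K^2/\kappa$ & $90K^2/\kappa$\\
\bottomrule
\end{tabular}
\end{center}

\begin{algorithm}[H]
\caption{Fixed Point Method with Coded Iterates and Local Training}\label{alg:two}
\begin{algorithmic}
\State {\bf Initialization}: $y^0=0$, an $M$-bit compressor $\cC$, independent seeds $\xi^k$
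\For{$k=0,\dots,N-1$}
\State The server sends the word for $x^k=\cC(y^k,\xi^k)$
\State The device returns $y^{k+1}=\cL(x^k)$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:two}
Let $\cX$ be the unit ball of $\R^d$, $b>0$ and $M=\lfloor bd\rfloor$. The following hold in each of the cases (a), (b) and (c).
\begin{enumerate}
\item[(i)] There is a compressor for which Algorithm~\ref{alg:two} satisfies
\[
\E\sqn{y^N-x^\star}\le(1+\vartheta)^{-N}+\frac1{1+4^b\vartheta}+o(1)
\]
as $d\to\infty$, uniformly in $N$ and $\cT$. Only \eqref{eq:local} is needed.
\item[(ii)] Every squared error $\varepsilon^2<\dfrac1{1+4^b\bar\vartheta}$ is out of reach.
\end{enumerate}
\end{theorem}

For $K=1$ the two bounds coincide. With $\omega=1/(4^b-1)$, the exact error floor is
\[
\frac1{1+4^b\theta}=\frac{(1-\rho)\,\omega}{\rho+\omega}.
\]
This $\omega$ is the lower bound on the variance of an unbiased compressor with $b$ bits per coordinate~\cite{safaryan}. So the term of order $\omega/\rho$ in~\cite{source} is a property of the problem. A device that sees only compressed iterates cannot avoid it in fewer than exponentially many rounds.

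\subsection{Examples}

\subsubsection*{Local fixed point steps}
In case (a) with $K\le1/\rho$, we have $\bar\vartheta/\vartheta\le eK\rho/(1-e^{-K\rho})<4.31$. The two bounds on the bit rate thus differ by less than $1.06$. For $\varepsilon\le1/2$, the threshold is
\[
b=\log\frac1\varepsilon+\frac12\log\frac1{K\rho}+O(1),
\]
with an absolute constant in the $O(1)$ term.

\subsubsection*{Local gradient steps}
In case (c) the bounds differ by less than $3.25$ bits. For $\varepsilon\le1/2$, the threshold is
\[
b=\log\frac1\varepsilon+\log\frac{\sqrt\kappa}{K}+O(1).
\]

\subsubsection*{Binary weights}
Knowing that the solution is binary removes the term $\log(1/\varepsilon)$ and leaves the other term intact.

\begin{corollary}\label{cor}
Let $\cX=\{-1,1\}^d$, $0<\varepsilon^2<2/3$ and $M=\lfloor bd\rfloor$, and consider any of the cases (a)--(c). If $b>\log(2+2.4/\sqrt\vartheta)$, the squared error $\varepsilon^2d$ is reached with probability tending to one, in a number of rounds independent of $d$. If $0\le b<\frac12\log(1/\bar\vartheta)-0.76$, it is out of reach.
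\end{corollary}

For example, when $\kappa=10^6$ and $K=1$, training a model with one bit per weight takes between $8.2$ and $10.3$ bits per weight.

\paragraph{Limitations.} The results are worst-case and asymptotic in $d$. The compressors use shared random codebooks, whose storage and search time are not charged. For $K>1$, the upper bounds assume that the device can evaluate $\cT$ itself. The exact constant for $K>1$, and the value of local steps for sparse models, remain open.

\begin{thebibliography}{99}\small
\bibitem{as} K. Axiotis and M. Sviridenko. Iterative hard thresholding with adaptive regularization: sparser solutions without sacrificing runtime. arXiv:2204.08274, 2022.
\bibitem{chewi} S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan. Query lower bounds for log-concave sampling. FOCS, 2023.
\bibitem{source} S. Chraibi, A. Khaled, D. Kovalev, P. Richt\'arik, A. Salim and M. Tak\'a\v{c}. Distributed fixed point methods with compressed iterates. arXiv:1912.09925, 2019.
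\bibitem{ct} T. Cover and J. Thomas. \emph{Elements of Information Theory}. Wiley, 2nd edition, 2006.
\bibitem{halp} C. De Sa et al. High-accuracy low-precision training. arXiv:1803.03383, 2018.
\bibitem{docofl} R. Dorfman, S. Vargaftik, Y. Ben-Itzhak and K. Y. Levy. DoCoFL: downlink compression for cross-device federated learning. ICML, 2023.
\bibitem{ef21p} K. Gruntkowska, A. Tyurin and P. Richt\'arik. EF21-P and friends. ICML, 2023.
\bibitem{harsha} P. Harsha, R. Jain, D. McAllester and J. Radhakrishnan. The communication complexity of correlation. \emph{IEEE Trans. Inf. Theory}, 2010.
\bibitem{gdci} A. Khaled and P. Richt\'arik. Gradient descent with compressed iterates. arXiv:1909.04716, 2019.
\bibitem{ka} J. H. Korhonen and D. Alistarh. Towards tight communication lower bounds for distributed optimisation. arXiv:2010.08222, 2020.
\bibitem{li} H. Li, S. De, Z. Xu, C. Studer, H. Samet and T. Goldstein. Training quantized nets: a deeper understanding. NeurIPS, 2017.
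\bibitem{lkh} C.-Y. Lin, V. Kostina and B. Hassibi. Differentially quantized gradient methods. \emph{IEEE Trans. Inf. Theory}, 2022.
\bibitem{lmw} H. Lin, V. Mirrokni and D. P. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.
\bibitem{marsden} A. Marsden, V. Sharan, A. Sidford and G. Valiant. Efficient convex optimization requires superlinear memory. arXiv:2203.15260, 2022.
\bibitem{menart} M. Menart, A. Nikolov and O. Shamir. Stronger memory-query tradeoffs for convex optimization: the limitations of subquadratic memory. arXiv:2607.24827, 2026.
\bibitem{nem} A. Nemirovsky. Information-based complexity of linear operator equations. \emph{J. Complexity}, 1992.
\bibitem{eco} M. Nikdan, A. Zandieh, D. Alistarh and V. Mirrokni. ECO: quantized training without full-precision master weights. arXiv:2601.22101, 2026.
\bibitem{safaryan} M. Safaryan, E. Shulgin and P. Richt\'arik. Uncertainty principle for communication compression in distributed and federated learning and the search for an optimal compressor. \emph{Information and Inference}, 2022.
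\bibitem{item} A. Taylor and Y. Drori. An optimal gradient method for smooth strongly convex minimization. \emph{Math. Program.}, 2023.
\bibitem{thg} A. Taylor, J. Hendrickx and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. \emph{Math. Program.}, 2017.
\bibitem{tl} J. Tsitsiklis and Z.-Q. Luo. Communication complexity of convex optimization. \emph{J. Complexity}, 1987.
\bibitem{wz} J. Wolf and J. Ziv. Transmission of noisy information to a noisy receiver with minimum distortion. \emph{IEEE Trans. Inf. Theory}, 1970.
\bibitem{ws} B. Woodworth and N. Srebro. Open problem: the oracle complexity of convex optimization with limited memory. arXiv:1907.00762, 2019.
\end{thebibliography}

\newpage
\appendix
\part*{Appendix}

\section{Basic Facts}

We use standard properties of entropy and of types (empirical distributions)~\cite{ct}. In particular, $R_U$ is convex, hence continuous on $(0,\infty)$. For $0<\alpha<1$ and $D>0$,
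\begin{equation}\label{eq:refine}
R_U((1-\alpha)D)\le R_U(D)+\frac m2\log\frac1{1-\alpha}.
\end{equation}
To see this, take $V$ with $\E|U-V|^2\le D$ and put $V'=V+\alpha(U-V)+Z$. Here $Z$ is an independent centred isotropic Gaussian with $\E|Z|^2=\alpha(1-\alpha)D$. Then $\E|U-V'|^2\le(1-\alpha)D$. The capacity of the Gaussian channel bounds $I(U;V'\mid V)$ by the last term of~\eqref{eq:refine}.

If $z$ is uniform on the unit sphere of $\R^d$, then $\bP(|z_1|>t)\le2e^{-dt^2/2}$. Also $\bP(z_1\ge t)=(1-t^2)^{d/2+o(d)}$ for fixed $t\in(0,1)$. The unit ball $\mathbb B^d$ has volume at most $(2\pi e/d)^{d/2}$.

With $K$ gradient evaluations, ITEM satisfies \eqref{eq:local} with $\vartheta=a_K/\kappa$, where $a_0=0$ and
\[
a_{k+1}=\frac{(1+1/\kappa)a_k+2+2\sqrt{(1+a_k)(1+a_k/\kappa)}}{(1-1/\kappa)^2}
\]
\cite{item}. Since $a_{k+1}\ge(\sqrt{a_k}+1)^2$, we have $a_K\ge K^2$.

We need the interpolation theorem of~\cite{thg} for infinite families, so we recall its proof.

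\begin{lemma}\label{lem:interp}
Let $(x_i,g_i,h_i)$ be a nonempty family in $\R^d\times\R^d\times\R$ such that, for all $i,j$,
\[
s_{ij}\eqdef h_i-h_j-\ev{g_j,x_i-x_j}-\tfrac1{2L}\sqn{g_i-g_j}\ge0.
\]
Then some convex $L$-smooth function $h$ has $h(x_i)=h_i$ and $\nabla h(x_i)=g_i$ for all $i$.
\end{lemma}
\begin{proof}
The function $H(y)=\sup_i\{\ev{y,x_i}-h_i+\frac1{2L}\sqn{y-g_i}\}$ is closed and $1/L$-strongly convex. At $y=g_j$ the supremum is attained by $i=j$. Hence $H(g_j)=\ev{g_j,x_j}-h_j$ and $x_j\in\partial H(g_j)$. Take $h$ to be the conjugate of $H$.
\end{proof}

\section{Hiding a Fixed Point}

Both lower bounds use the next two lemmas. For a point $u$ and a matrix $A$, define the \emph{decoy}
\[
\cT_0(x)\eqdef u+A(x-u),\qquad F_0(x)\eqdef\tfrac12\ev{x-u,(I-A)(x-u)}.
\]

\begin{lemma}\label{lem:hide}
Let $\norm A\le q$ and $w\in\R^d$. Let $G$ be the set of points $u+v$ such that
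\[
Z(v)\eqdef q^2\sqn v-\sqn{Av}-\rho\sqn w\ >\ 4|\ev{v,w}|+4|\ev{Av,w}|.
\]
There is a map $\cT$ satisfying Assumption~\ref{a:lip}, with fixed point $u+w$, that equals $\cT_0$ on $G$. If $A$ is symmetric, $\cT$ can be chosen to satisfy Assumption~\ref{a:grad} with $F=F_0$ on $G$.
\end{lemma}
\begin{proof}
Translate so that $u=0$. For $v\in G$,
\[
q^2\sqn{v-w}-\sqn{Av-w}=Z(v)-2q^2\ev{v,w}+2\ev{Av,w}>0.
\]
So $w\notin G$, and the map that equals $A$ on $G$ and fixes $w$ is $q$-Lipschitz. Kirszbraun's theorem extends it to $\R^d$ with the same constant.

For symmetric $A$, put $B=qI-A$. Apply Lemma~\ref{lem:interp} with $L=2q$ to the triples
\[
\big(v,\ Bv,\ \tfrac12\ev{v,Bv}\big)\quad(v\in G),\qquad\big(w,\ -(1-q)w,\ -\tfrac{1-q}2\sqn w\big).
\]
Since $B(2qI-B)=q^2I-A^2$, expanding gives, for $v,v'\in G$,
\begin{align*}
4q\,s_{vv'}&=q^2\sqn{v-v'}-\sqn{A(v-v')},\\
4q\,s_{wv}&=Z(v)-2(1+q)\ev{qv-Av,w},\\
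4q\,s_{vw}&=Z(v)+2(1-q)\ev{qv+Av,w}.
\end{align*}
All three are nonnegative. With $h$ from Lemma~\ref{lem:interp}, the function $F(x)=h(x)+\frac{1-q}2\sqn x$ has the required properties.
\end{proof}

A \emph{strategy} is a deterministic rule for making $K$ adaptive queries to $(\cT_0,F_0)$. It \emph{hits} if one of its queries is within distance $\delta$ of $u$.

\begin{lemma}\label{lem:reduce}
Fix $\sigma>\varepsilon$, $\delta>0$ and $\psi\in[0,q)$ with $\rho\sigma^2<(q^2-\psi^2)\delta^2$. For each $d$, let $(u,A,w)$ be random with $\norm A\le\psi$ and $u+w\in\cX$. Suppose that there is $c_0>0$ for which the following hold as $d\to\infty$.
\begin{enumerate}
\item[(H1)] For each fixed $t>0$, $\bP(|\sqn w-\sigma^2|>t)$ is exponentially small in $d$. Moreover, $\bP(|\ev{a,w}|>t\mid u,A)\le2e^{-c_0dt^2}$ for every vector $a$ with $\norm a\le1$.
\item[(H2)] There is an event $\mathcal E$ of probability at least $1-e^{-c_0d}$ such that every strategy has $\bP(\mathcal E\text{ and it hits})\le2^{-M}e^{-c_0d}$.
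\end{enumerate}
Then $\varepsilon^2$ is out of reach under Assumption~\ref{a:lip}. If $A$ is always symmetric, it is out of reach under Assumption~\ref{a:grad}.
\end{lemma}
\begin{proof}
Choose $t>0$ so small that
\begin{equation}\label{eq:t}
(q^2-\psi^2)\delta^2>\rho(\sigma^2+t)+8t\delta,\qquad\sigma^2-t-t^2>\varepsilon^2.
\end{equation}
Draw $(u,A,w)$ independently of $\xi$, and run the method on the decoy. Given $\xi$, each pair of a round and a word defines a strategy. By (H2) and a union bound over these $N2^M$ strategies, every query $u+v$ of the run has $\norm v>\delta$, except with probability $(N+1)e^{-c_0d}$.

This run is a function of $(u,A,\xi)$. By (H1), except with probability $(4NK+2)e^{-c_0dt^2}$ plus an exponentially small term, we have $|\sqn w-\sigma^2|\le t$ and
\[
|\ev{v,w}|,\ |\ev{Av,w}|\le t\norm v\quad\text{for every query},\qquad|\ev{\hat x-u,w}|\le t\norm{\hat x-u}.
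\]
The first inequality in \eqref{eq:t} remains true when $\delta$ is increased, so all queries lie in $G$. By induction on the queries, the run on the map of Lemma~\ref{lem:hide} is then identical to the run on the decoy. Its error satisfies
\[
\sqn{\hat x-u-w}\ge\sqn w+\sqn{\hat x-u}-2t\norm{\hat x-u}\ge\sqn w-t^2>\varepsilon^2.
\]
If $c$ is small and $N\le e^{cd}$, the exceptional events have total probability at most $e^{-cd}$. By Fubini's theorem, this bound holds over $\xi$ alone for some fixed $(u,A,w)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:one}}

\subsection{Part (i)}

Choose $\alpha'\in(\alpha,1)$ and $b'$ with $b^\star+\frac m2\log\frac1{1-\alpha'}<b'<b$. Fix $r\ge\varepsilon^2$ and put $r^+\eqdef(1+(1-\alpha)\theta)r$. Choose $\eta>0$ with
\[
(1+(1-\alpha')\theta)(r+\eta)+2\eta\le r^+.
\]
Let $\pi$ project a block onto $\conv S$ and then round it to a finite net $\cY\subset\conv S$ of mesh $\eta/(2\Delta)$. Then
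\begin{equation}\label{eq:net}
|\pi(v)-s|^2\le|v-s|^2+\eta\qquad(v\in\R^m,\ s\in S).
\end{equation}
The encoder does not know $x^\star$, so it needs one channel that works for every possible position of $x^\star$ relative to its input.

\begin{lemma}\label{lem:channel}
For every law of a random variable $Y\in\cY$, there is a channel $W$ from $Y$ to $V\in\cY$ with $I(Y;V)\le b'$ and the following property. If $X\in S$ satisfies $\E|X-Y|^2\le r+\eta$ and is conditionally independent of $V$ given $Y$, then $\E|X-V|^2\le r^+-\eta$.
\end{lemma}
\begin{proof}
The channels with $I(Y;V)\le b'$ form a compact convex set. The allowed conditional laws of $X$ given $Y$ form a convex set, which we may assume nonempty. The cost $\E|X-V|^2$ is affine in each argument and continuous in $W$. By the minimax theorem, it suffices to find a channel for each fixed allowed law of $X$.

If $\E|X-\E X|^2\le r+\eta$, take the constant $V=\pi(\E X)$. Otherwise, let $Y'$ be $Y$ passed through an independent erasure channel, and put $U=\E[X\mid Y']$. The pair $(X,U)$ is admissible. As the erasure probability goes from $0$ to $1$, the number $\sigma^2=\E|X-U|^2$ moves continuously from at most $r+\eta$ to more than $r+\eta$. Choose it so that $\sigma^2=r+\eta>\varepsilon^2$.

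By \eqref{eq:bstar} and \eqref{eq:refine}, we can generate $V'$ from $U$ alone with $I(U;V')\le b'$ and $\E|U-V'|^2\le(1-\alpha')\theta\sigma^2$. Since $\E[X\mid U,V']=U$,
\[
\E|X-V'|^2=\sigma^2+\E|U-V'|^2\le r^+-2\eta.
\]
Take $V=\pi(V')$, and conclude by \eqref{eq:net} and the data processing inequality.
\end{proof}

\begin{lemma}\label{lem:code}
There is $c>0$ and, for all large $\ell$, an $M$-bit compressor $\cC$ such that
\[
\bP\big(\sqn{\cC(y,\xi)-z}>r^+\ell\big)\le e^{-c\ell}
\]
whenever $z\in S^\ell$ and $\sqn{y-z}\le r\ell$.
\end{lemma}
\begin{proof}
Fix $b'<b_1<b_2<b$. For each type $P$ of sequences in $\cY^\ell$, let $W$ be the channel of Lemma~\ref{lem:channel}, and let $\bar W$ be its output law. For each type, the seed contains $\lceil2^{b_2\ell}\rceil$ independent codewords with law $\bar W^{\otimes\ell}$. It also contains the coins used below.

Given $y$, the encoder computes $\bar y_i=\pi(y_i)$ and the type $P$ of $\bar y$. Put
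\[
\Lambda(v)\eqdef\prod_{i=1}^\ell\frac{W(v_i\mid\bar y_i)}{\bar W(v_i)}.
\]
The encoder scans the codewords for $P$ and accepts $v$ with probability $2^{-b_1\ell}\Lambda(v)\mathbf1\{\Lambda(v)\le2^{b_1\ell}\}$. It outputs the first accepted codeword, or the first codeword if none is accepted. There are at most $(\ell+1)^{|\cY|}\lceil2^{b_2\ell}\rceil\le2^M$ possible outputs.

Let $\nu=\bigotimes_iW(\cdot\mid\bar y_i)$. Under $\nu$, $\log\Lambda$ is a sum of independent terms, with mean $\ell I(Y;V)\le b'\ell$. Its variance is at most $8|\cY|\ell$, because $p\log^2p\le2$ on $[0,1]$. By Chebyshev's inequality, $\nu(\Lambda\le2^{b_1\ell})\ge1/2$ for large $\ell$, uniformly in $y$. Hence no codeword is accepted with probability at most $\exp(-2^{(b_2-b_1)\ell}/2)$. An accepted codeword has law $\nu(\cdot\mid\Lambda\le2^{b_1\ell})\le2\nu$.

By \eqref{eq:net}, the empirical law of the pairs $(z_i,\bar y_i)$ is an allowed law of $(X,Y)$ in Lemma~\ref{lem:channel}. So $\E_\nu\sqn{v-z}\le(r^+-\eta)\ell$. Hoeffding's inequality gives $\nu(\sqn{v-z}>r^+\ell)\le e^{-2\ell\eta^2/\Delta^4}$, and the lemma follows.
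\end{proof}

Now let $r_k=\max\{\varepsilon^2,(1-\alpha\rho)^k\Delta^2\}$, and let $\cC_k$ be the compressor for $r=r_k$. We have $\sqn{y^0-x^\star}\le r_0\ell$. If $\sqn{y^k-x^\star}\le r_k\ell$, then, except with exponentially small probability over $\xi^k$,
\[
\sqn{y^{k+1}-x^\star}\le(1-\rho)(1+(1-\alpha)\theta)r_k\ell=(1-\alpha\rho)r_k\ell\le r_{k+1}\ell.
\]
Since $r_N=\varepsilon^2$ and $N$ does not depend on $\ell$, a union bound proves part (i). \qed

\subsection{Part (ii)}

Choose an admissible pair with $\sigma>\varepsilon$ and $R_U(\theta\sigma^2)>b$. By continuity, $R_U(\delta^2)>b$ for some $\delta^2>\theta\sigma^2$. Rescale the space by $\ell^{-1/2}$, which preserves the assumptions. For independent copies $(X_i,U_i)$ of the pair, put
\[
u=\ell^{-1/2}(U_i)_{i\le\ell},\qquad w=\ell^{-1/2}(X_i-U_i)_{i\le\ell},\qquad A=0,\qquad\psi=0.
\]
Then $\rho\sigma^2<q^2\delta^2$. Given $u$, the blocks of $w$ are independent, centred and of norm at most $\Delta/\sqrt\ell$. Also $\sqn w$ is an average of bounded independent variables with mean $\sigma^2$. So (H1) follows from Hoeffding's inequality.

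We verify (H2). A strategy is now a single point $\ell^{-1/2}(x_i)_{i\le\ell}$. Let $P$ be the law of $U$ and $\mathcal U$ its support. Fix a type $P'$ on $\mathcal U$, and let $\mathcal A$ be the set of sequences $(a_i)$ of this type with $\sum_i|a_i-x_i|^2\le\ell\delta^2$. If $\mathcal A\neq\emptyset$, take $Z$ uniform on $\mathcal A$ and an independent uniform index $J$. Then $Z_J$ has law $P'$ and $\E|Z_J-x_J|^2\le\delta^2$. Therefore
\[
\log|\mathcal A|\le\ell H(Z_J\mid J)\le\ell H(Z_J\mid x_J)\le\ell\big(H(P')-R_{P'}(\delta^2)\big).
\]
Each sequence of type $P'$ has probability at most $2^{-\ell H(P')}$. So $\mathcal A$ has probability at most $2^{-\ell R_{P'}(\delta^2)}$.

Let $\mathcal E$ be the event that the type $P'$ of $(U_i)$ satisfies $(1-\eta)P'\le P$. For fixed $\eta\in(0,1)$, its complement is exponentially unlikely. On $\mathcal E$, write $P=(1-\eta)P'+\eta P''$. Using a test channel for $P'$ on the first component and the identity on the second gives
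\[
R_P(\delta^2)\le R_{P'}(\delta^2)+H_2(\eta)+\eta\log|\mathcal U|,
\]
where $H_2$ is the binary entropy. For small $\eta$, the number $R_{P'}(\delta^2)$ thus exceeds $b$ by a fixed amount on $\mathcal E$. There are only polynomially many types, so (H2) holds. Lemma~\ref{lem:reduce} completes the proof. \qed

\section{Proof of Theorem~\ref{thm:two}}

\subsection{Part (i)}

The seed consists of $\lfloor2^M/(d+1)\rfloor$ independent uniform unit vectors $z^{(j)}$. Put $\beta=\E\max_jz^{(j)}_1$. The cap estimate gives $\liminf_d\beta^2\ge1-4^{-b}$.

Given $y$, project it onto the unit ball and round its norm down to a multiple of $1/d$. The resulting point $\bar y$ satisfies $\sqn{\bar y-x^\star}\le\sqn{y-x^\star}+4/d$. Let $\cC(y,\xi)=\beta\norm{\bar y}z^{(j)}$, where $j$ maximizes $\ev{z^{(j)},\bar y}$. This is an $M$-bit compressor. By rotational symmetry $\E\,\cC(y,\xi)=\beta^2\bar y$, so
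\[
\E\sqn{\cC(y,\xi)-x^\star}=\beta^2\sqn{\bar y-x^\star}+(1-\beta^2)\sqn{x^\star}.
\]
With $r_k=\E\sqn{y^k-x^\star}$, \eqref{eq:local} gives $(1+\vartheta)r_{k+1}\le\beta^2r_k+1-\beta^2+4/d$. Since $r_0\le1$,
\[
r_N\le(1+\vartheta)^{-N}+\frac{1-\beta^2+4/d}{1-\beta^2+\vartheta},
\]
which proves the claim. \qed

\subsection{Part (ii)}

The main step is the next lemma. It says that, measured by volume, $K$ adaptive queries of radius $\delta$ are worth no more than one blind guess of radius $\delta/\gamma^{K-1}$. The exponent is sharp enough to survive the union bound over all words.

\begin{lemma}\label{lem:speed}
Fix $\gamma\in(0,1)$, $R,\delta>0$ and $\tau>\delta/\gamma^{K-1}$. For all large $d$, there is a matrix $A_0$ with $\norm{A_0}\le\gamma$ and the following property. If $A=QA_0Q^\top$, with $Q$ a Haar orthogonal matrix, then every strategy satisfies
\[
\int_{\norm u\le R}\bP_Q(\text{it hits})\,du\le\tau^d\vol(\mathbb B^d).
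\]
The same holds for some symmetric $A_0$ with $\norm{A_0}\le2\gamma/(1+\gamma^2)$.
\end{lemma}

\begin{proof}
Put $\Gamma=\gamma^{K-1}$. Choose $\eta>0$ so small that $\tau_1^2\eqdef e^\eta(\delta^2+\eta R^2)/\Gamma^2<\tau^2$.

\emph{Step 1: the spectrum.} For $\zeta$ on the unit circle, let $z=(\gamma+\zeta)/(1+\gamma\zeta)$, so that $|z|=1$. For a function $\phi$ of $\zeta$, let $\mu(\phi)=\exp\E\ln|\phi|$ be its geometric mean over uniform $\zeta$. This functional is multiplicative. By Jensen's formula, for every $s\in\mathbb C$,
\begin{equation}\label{eq:jensen}
\mu(z-s)=\mu\Big(\frac{(1-\gamma s)\zeta+\gamma-s}{1+\gamma\zeta}\Big)=\max\{|1-\gamma s|,|\gamma-s|\}\ge1-\gamma.
\end{equation}
In the general case put $\lambda=\gamma z$. In the symmetric case put $\lambda=\frac\psi2(z+1/z)\in[-\psi,\psi]$, where $\psi=2\gamma/(1+\gamma^2)$. In both cases there is $c_\gamma>0$ with
\begin{equation}\label{eq:root}
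\mu(\lambda-a)\ge\max\{\gamma|1-a|,\ c_\gamma\}\qquad\text{for all }a\in\mathbb C.
\end{equation}
In the general case this is \eqref{eq:jensen} with $s=a/\gamma$. In the symmetric case, write $a=\frac\psi2(s+1/s)$, so that $\lambda-a=\frac\psi{2z}(z-s)(z-1/s)$. Then apply \eqref{eq:jensen} to both factors, noting that $\frac\psi2(1-\gamma s)(1-\gamma/s)=\gamma(1-a)$.

Call $f$ a \emph{residual polynomial} if $\deg f\le K-1$ and $f(1)=1$. It is a product of at most $K-1$ factors $(\lambda-a)/(1-a)$, so $\mu(f(\lambda))\ge\Gamma$. Let $\tilde f=\Gamma f/\mu(f(\lambda))$. Then $|\tilde f|\le|f|$ and $\mu(\tilde f(\lambda))=\Gamma$.

Up to a constant of modulus $\Gamma$, the polynomial $\tilde f$ is a product of factors $(\lambda-a)/\mu(\lambda-a)$. By \eqref{eq:root}, its coefficients are bounded uniformly in $f$. The functions $\ln(|\tilde f(\lambda)|^2+\eta)$ of $\zeta$ are therefore equicontinuous, and their Riemann sums converge uniformly in $f$. Let $\lambda_1,\dots,\lambda_J$ be the values of $\lambda$ at the $J$th roots of unity. For some $J$ independent of $d$, we obtain
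\begin{equation}\label{eq:gm}
\prod_{j=1}^J\big(|f(\lambda_j)|^2+\eta\big)^{1/J}\ge e^{-\eta}\Gamma^2\qquad\text{for every residual polynomial }f.
\end{equation}
Split $\R^d$ orthogonally into $J$ copies of $\mathbb C^p$, where $p=\lfloor d/(2J)\rfloor$, and a remainder of dimension less than $2J$. Let $A_0$ multiply the $j$th copy by $\lambda_j$ and vanish on the remainder. It satisfies the required norm bound, and it is symmetric when the $\lambda_j$ are real.

\emph{Step 2: the form of the queries.} By Fubini's theorem and rotation invariance of Lebesgue measure, we may replace $u$ by $Qu_0$ in the integral and integrate over $u_0$. Fix $u_0$, and let $g_1,\dots,g_K$ be independent standard Gaussian vectors. We sample $Q$ gradually, keeping its restriction $\mathcal V\to\mathcal W$ to a subspace, starting from $\mathcal V=\mathcal W=\{0\}$. The $t$th query $x_t$ is handled as follows.
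\begin{enumerate}
\item If $x_t\notin\mathcal W$, extend $Q$ by sending the normalized component of $g_t$ in $\mathcal V^\perp$ to the normalized component of $x_t$ in $\mathcal W^\perp$. This determines $Q^\top x_t$, and hence $F_0(x_t)$ and $y_t\eqdef(I-A_0)u_0+A_0Q^\top x_t$.
\item If $y_t\notin\mathcal V$, extend $Q$ by sending the normalized component of $y_t$ in $\mathcal V^\perp$ to a fresh uniform unit vector of $\mathcal W^\perp$. The answer is $\cT_0(x_t)=Qy_t$.
\end{enumerate}
Conditioned on such a restriction, a Haar matrix is a uniform isometry from $\mathcal V^\perp$ to $\mathcal W^\perp$. So this procedure reproduces the law of the vectors $Q^\top x_t$ exactly.

Let $E_j$ be the complex span of the components of $g_1,\dots,g_K$ in the $j$th copy. It has complex dimension $K$ almost surely. Let $E$ be the sum of all the $E_j$ and the remainder. It is invariant under $A_0$ and contains every $g_t$. Put
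\[
\mathcal K_t\eqdef E+\{h(A_0)u_0:\ h\text{ a real polynomial},\ \deg h\le t,\ h(1)=0\}.
\]
If $\mathcal V\subset\mathcal K_{t-1}$ before the $t$th query, then $Q^\top x_t\in\mathcal K_{t-1}$ and $y_t\in\mathcal K_t$. So $\mathcal V\subset\mathcal K_t$ afterwards. By induction, every query satisfies
\[
u_0-Q^\top x_t\in f(A_0)u_0+E\qquad\text{for some residual polynomial }f.
\]
Let $a_j$ be the distance from the $j$th component of $u_0$ to $E_j$. If the strategy hits, then $\sum_j|f(\lambda_j)|^2a_j^2\le\delta^2$ for some residual polynomial $f$. Also $\sum_ja_j^2\le R^2$, so $\sum_j(|f(\lambda_j)|^2+\eta)a_j^2\le\delta^2+\eta R^2$. The arithmetic--geometric mean inequality and \eqref{eq:gm} give
\begin{equation}\label{eq:bad}
\prod_{j=1}^J(Ja_j^2)^{1/J}\le\tau_1^2.
\end{equation}
This condition involves only $u_0$ and the $g_t$. The law of the $g_t$ does not depend on $u_0$. By Fubini's theorem, it suffices to fix them and bound the volume of the points $u_0\in R\mathbb B^d$ satisfying~\eqref{eq:bad}.

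\emph{Step 3: the volume.} Fix $\tau_2\in(\tau_1,\tau)$. The set of vectors in $[0,JR^2]^J$ with geometric mean at most $\tau_1^2$ is compact. Each of them is strictly dominated, coordinatewise, by a positive vector $(s_j)$ with geometric mean $\tau_2^2$. So finitely many such vectors, chosen independently of $d$, dominate the whole set.

If $Ja_j^2\le s_j$ for all $j$, then $u_0$ lies in the product of the ball of radius $R$ in $E$ and the ellipsoid $\{\sum_ja_j^2/s_j\le1\}$ in $E^\perp$. The $J$ components of $E^\perp$ have equal dimension. The ellipsoid therefore has volume $\tau_2^{d'}\vol(\mathbb B^{d'})$, where $d'=\dim E^\perp\ge d-2J(K+1)$. Since $d-d'$ is bounded, the total volume is at most $d^{O(1)}\tau_2^d\vol(\mathbb B^d)$. For large $d$ this is at most $\tau^d\vol(\mathbb B^d)$.
\end{proof}

We now prove part (ii). Let $\psi=\gamma$ under Assumption~\ref{a:lip}, and $\psi=2\gamma/(1+\gamma^2)$ under Assumption~\ref{a:grad}. Whenever $\psi<q$, put
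\[
\Theta(\gamma)\eqdef\frac{\rho}{(q^2-\psi^2)\gamma^{2K-2}}.
\]
We first check that $\inf_\gamma\Theta(\gamma)\le\bar\vartheta$.
\begin{itemize}
\item In cases (a) and (b) with $K=1$, we have $\Theta(\gamma)\to\theta$ as $\gamma\to0$.
\item In case (a) with $K\ge2$, the choice $\gamma^2=q^2(1-1/K)$ gives $\Theta(\gamma)=\bar\vartheta$.
\item In case (c), take $\gamma=e^{-1/K}$. Since $\rho\le4/\kappa\le1/(4K^2)$ and $\tanh(1/K)\ge\tanh(1)/K$, we have $q^2-\psi^2=\tanh^2(1/K)-\rho\ge0.33/K^2$. Hence $\Theta(\gamma)\le4e^2K^2/(0.33\,\kappa)\le90K^2/\kappa$.
\end{itemize}
Given $\varepsilon^2<1/(1+4^b\bar\vartheta)$, choose $\gamma$ and $\sigma>\varepsilon$ with $\sigma^2<1/(1+4^b\Theta(\gamma))$. With $R=\sqrt{1-\sigma^2}$, we can then choose $\delta$ and $\tau$ so that
\begin{equation}\label{eq:choice}
\sigma\sqrt{\Theta(\gamma)}<\delta/\gamma^{K-1}<\tau<2^{-b}R.
\end{equation}
The first inequality says that $\rho\sigma^2<(q^2-\psi^2)\delta^2$.

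Let $u$ be uniform in $R\mathbb B^d$, and let $w$ be uniform on the sphere of radius $\sigma$ in $u^\perp$. Let $A$ be the random matrix of Lemma~\ref{lem:speed}, independent of $(u,w)$. Then $\norm{u+w}\le1$, and (H1) follows from the cap estimate. By Lemma~\ref{lem:speed}, every strategy hits with probability at most $(\tau/R)^d$. This gives (H2), with $\mathcal E$ the sure event. Lemma~\ref{lem:reduce} completes the proof. \qed

\section{Proofs for the Examples}\label{app:ex}

\begin{proof}[Proof of \eqref{eq:finite}]
Let $V$ be the average of $j=\lceil1/\theta\rceil$ conditionally independent copies of $X$ given $U$. Then $\E|U-V|^2=\sigma^2/j\le\theta\sigma^2$, and $V$ takes at most $|S|^j$ values.
\end{proof}

\begin{proof}[Proof of \eqref{eq:sparse}]
For the lower bound, let $k=\lceil1/(2\theta)\rceil\ge2$. By adjusting $C$, we may assume $p\eqdef\lfloor m/k\rfloor\ge2$. Take $k$ disjoint groups of $p$ coordinates, and choose $I_j$ uniformly in the $j$th group, independently. Let $U=\frac1k\sum_j\mathbf e_{I_j}$, and let $X$ be uniform among the basis vectors $\mathbf e_{I_j}$. Then $\sigma^2=1-1/k>\varepsilon^2$.

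Suppose that $\E|U-V|^2\le\theta\sigma^2$. Let $\pi_j$ be the posterior law of $I_j$ given $V$, and let $s_j=\E\max_i\pi_j(i)$. Then
\[
\theta\sigma^2\ge\E\big|U-\E[U\mid V]\big|^2=\frac1{k^2}\sum_j\big(1-\E|\pi_j|^2\big)\ge\frac1{k^2}\sum_j(1-s_j).
\]
So $\sum_js_j\ge k(1-\theta(k-1))\ge1/(4\theta)$. By independence of the $I_j$ and Fano's inequality,
\[
I(U;V)\ge\sum_jI(I_j;V)\ge\sum_j(s_j\log p-1)\ge\frac{\log p}{4\theta}-k.
\]

For the upper bound, note that any admissible $U$ is a probability vector and that $\sigma^2=\E(1-|U|^2)$. Sort its entries as $p_1\ge p_2\ge\cdots$. Put $j=\lfloor1/(4\theta)\rfloor+2$ and $a=p_2+\dots+p_j$. Since $|U|^2\le p_1$,
\[
\sum_{i>j}p_i^2\le\frac{a(1-p_1-a)}{j-1}\le\frac{(1-p_1)^2}{4(j-1)}\le\frac{1-|U|^2}{4(j-1)}.
\]
The number $\theta-\frac1{4(j-1)}$ is positive. Let $V$ keep the $j$ largest entries of $U$, rounded with total squared error at most $(\theta-\frac1{4(j-1)})\varepsilon^2$. Then $\E|U-V|^2\le\theta\sigma^2$, and $V$ takes at most $2^Cm^j$ values.
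\end{proof}

\begin{proof}[Proof of \eqref{eq:binary}]
Write $U=\cos\varphi$ with $\varphi\in[0,\pi]$, so that $\sigma^2=\E\sin^2\varphi$. Put $J=\lceil3\pi/(4\sqrt\theta)\rceil$. Round $\varphi$ to the nearest multiple $\hat\varphi$ of $\pi/J$, and let $V=\cos\hat\varphi$. If $\varphi\le\pi/2$, then $\hat\varphi\le2\varphi$, and so
\[
|U-V|\le|\varphi-\hat\varphi|\sin\frac{\varphi+\hat\varphi}2\le\frac\pi{2J}\cdot\frac32\sin\varphi\le\sqrt\theta\,\sin\varphi.
\]
The case $\varphi>\pi/2$ is symmetric. Finally, $V$ takes at most $J+1\le2+2.4/\sqrt\theta$ values.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
By \eqref{eq:local}, the map $\cL$ satisfies Assumption~\ref{a:star} with $\theta$ replaced by $\vartheta$. The upper bound follows from Theorem~\ref{thm:one}(i) and \eqref{eq:binary}, applied to $\cL$.

For the lower bound, rescale by $d^{-1/2}$. Take independent pairs $(X_i,U_i)$, with $U_i$ uniform on $[-1,1]$ and $X_i\in\{-1,1\}$ of conditional mean $U_i$. Put $u=d^{-1/2}(U_i)$ and $w=d^{-1/2}(X_i-U_i)$. By Hoeffding's inequality, (H1) holds with $\sigma^2=2/3$.

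Since $\frac12\log(\pi e/3)<0.76$, the hypothesis on $b$ gives $\bar\vartheta\sigma^2<4^{-b}\cdot2/(\pi e)$. We can therefore choose $\gamma,\delta,\tau$ as in \eqref{eq:choice}, with the last term replaced by $2^{-b}\sqrt{2/(\pi e)}$. Take $A$ from Lemma~\ref{lem:speed} with $R=1$, independent of $(u,w)$. The point $u$ is uniform on a subset of $\mathbb B^d$ of volume $(4/d)^{d/2}$. So every strategy hits with probability at most $(\pi e\tau^2/2)^{d/2}$, which gives (H2). Lemma~\ref{lem:reduce} completes the proof.
\end{proof}

\end{document}
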